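# Almost-linear size circuits for optimal transport via recursive compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinkhorn iteration approximates optimal transport by a sequence of operations that can be fixed before the data are seen: it is a circuit. The algorithms that have since removed its polynomial dependence on the accuracy rely on random access to the cost matrix. For $n$ points, costs at most $L$ and additive error $\varepsilon$, the smallest circuits we know of have size $\tilde O(n^2\min\{L/\varepsilon,\sqrt n\})$. We show that random access is unnecessary. For every fixed $k$, we construct randomized Boolean circuits of size $\tilde O(n^2R^{1/k})$ and depth $\tilde O(R)$, where $R=\min\{L/\varepsilon,n\}$, that output an exactly feasible $\varepsilon$-optimal plan. In particular, exact assignment and bipartite matching have randomized circuits of size $n^{2+o(1)}$, without fast matrix multiplication.

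## 1. Introduction

Optimal transport is a standard way to compare probability distributions, and much of its use in data analysis goes through the Sinkhorn algorithm [Cut13]. One reason is that this algorithm has no data-dependent memory access. It sweeps over the cost matrix in a fixed pattern, so it can be laid out in advance as a circuit. The same property is what hardware implementation and computation on encrypted data require.

Each sweep has size $n^2$, and the number of sweeps grows polynomially with the required accuracy. This paper shows that almost all of this growth can be avoided while keeping a fixed layout.

**Related work.** Given $C\in[0,L]^{n\times n}$ and probability vectors $r,c\in\mathbb R^n$, let

$$\mathrm{OPT}=\min_{P\in\mathcal U_{r,c}}\langle P,C\rangle,\qquad \mathcal U_{r,c}=\{P\in\mathbb R_+^{n\times n}:P\mathbf 1=r,\ P^\top\mathbf 1=c\}.$$

The task is to find $\hat P\in\mathcal U_{r,c}$ of cost at most $\mathrm{OPT}+\varepsilon$. Altschuler, Weed and Rigollet [AWR17] proved that Sinkhorn iteration followed by rounding does so in $\tilde O(n^2(L/\varepsilon)^3)$ operations. The exponent 3 was lowered to 2 in [DGK18]. Other methods achieve exponent 1 [BJKS18, Qua19], and that of [JST19] does so with $\tilde O(L/\varepsilon)$ sweeps. The interior point method of [LS14] uses $\tilde O(\sqrt n)$ sweeps.

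On a random-access machine, the problem is settled up to logarithms. Time $\tilde O(n^2)$ was reached in [BLN+20]; see also [CKL+22, HJS26, Wic26]. The same work is possible with parallel depth $\tilde O(\sqrt n)$ [BGJV25]. These algorithms decide adaptively which few entries to inspect next. The standard simulation by a circuit pays for all $n^2$ entries in every adaptive round, so even [BGJV25] yields only size $\tilde O(n^{5/2})$. Oblivious RAM does not help, since it conceals addresses but still uses random access.

For unweighted bipartite matching, determinants give randomized circuits of size $n^{\omega+o(1)}$ [Lov79]. Here $\omega$ is the matrix multiplication exponent, for which the bound $9/4$ was recently announced [Ope26].

**Our contribution.** We reduce the exponent of $L/\varepsilon$ in the theorem of [AWR17] to an arbitrarily small constant, counting Boolean gates. The table omits logarithmic factors, and for earlier methods it ignores questions of precision.

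| Method | Circuit size | Depth |
|---|---|---|
| [AWR17] | $n^2(L/\varepsilon)^3$ | $(L/\varepsilon)^3$ |
| [DGK18] | $n^2(L/\varepsilon)^2$ | $(L/\varepsilon)^2$ |
| [JST19] | $n^2L/\varepsilon$ | $L/\varepsilon$ |
| [LS14], [BGJV25] | $n^{5/2}$ | $\sqrt n$ |
| Theorem 1, any fixed $k$ | $n^2\min\{L/\varepsilon,n\}^{1/k}$ | $\min\{L/\varepsilon,n\}$ |

We give the Sinkhorn potential a logarithmic tail and prove two facts about it. First, when the potential is within $E$ of its minimum, all but about $n\sqrt E$ entries can be replaced by a few stars. Second, closing a gap of $E$ reduces to about $\Lambda$ successive problems with gap $E/\Lambda^2$. Each level of the resulting recursion thus has $\Lambda$ times as many problems, each $\Lambda$ times smaller.

Several ingredients come from earlier work. Expanders were used to track slacks in [BLN+20] and to precondition nonlinear flow problems recursively in [KPSW19]. Stars stand in for expanders in the flow algorithm of [BBL+25]. Our base case is the box-constrained Newton method of [CMTV17, ALOW17], implemented with the squaring chain of [PS14]. The main new step is Lemma 2, which gives a global sparse upper bound on the potential while retaining a polylogarithmic fraction of the possible progress.

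**Notation.** Put $N=nL/\varepsilon$, with $n\ge2$ and $\varepsilon\le L/2$. The notation $\tilde O$ hides powers of $\log N$. These powers, and other constants, may depend on $k$. We write $r(X)$ and $c(X)$ for the row and column sums of $X$. Rows $i$ and columns $j$ are regarded as $2n$ distinct vertices. For a function $F$ and a width $\rho>0$, let

$$\operatorname{gap}(F)=F(0)-\inf F,\qquad W_\rho(z)=\sum_v\big(\cosh(z_v/\rho)-1\big).$$

A matrix is SDDM if it is positive definite and equals a graph Laplacian plus a nonnegative diagonal matrix.

## 2. Optimal transport in almost-linear size

Our circuits have Boolean gates of fan-in two and receive independent random bits as additional inputs. The entries of $C/L$, $r$ and $c$ are given in fixed point with $O(\log N)$ bits. The output is a matrix of rationals with a common denominator. In the algorithm and the proofs we normalize $L=1$.

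For a temperature $\gamma>0$, define

$$f(s)=\begin{cases}e^{1-s/\gamma},&s\le\gamma,\\ 1-\log(s/\gamma),&s\ge\gamma,\end{cases}\qquad p(s)=-f'(s).$$

Thus $p$ is proportional to the Sinkhorn kernel for $s\le\gamma$ and equals $1/s$ beyond. For $z\in\mathbb R^{2n}$, put $s_{ij}(z)=C_{ij}+z_i-z_j$ and

$$\operatorname{val}(z)=\sum_jc_jz_j-\sum_ir_iz_i,\qquad F_T(z)=-T\operatorname{val}(z)+\sum_{ij}f(s_{ij}(z))+W_1(z).$$

> **Algorithm 1:** Transport$(C,r,c,\varepsilon)$
>
> 1. Let $\gamma$ be a sufficiently small power of two of order $\varepsilon/\log^2N$. Set $z\leftarrow0$.
> 2. For $T=n^2,2n^2,4n^2,\dots,n^2/\gamma$, set $z\leftarrow z+\mathrm{Solve}_0\big(F_T(z+\cdot)\big)$.
> 3. Set $X_{ij}\leftarrow \gamma\, p(s_{ij}(z))/n^2$.
> 4. Output $\hat P\leftarrow\mathrm{Round}(X)$.

The subroutine Solve is the subject of Section 3. Round is the rounding procedure of [AWR17]. We recall it in Section 4, where the following theorem is proved.

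**Theorem 1.** *Fix an integer $k\ge1$ and let $R=\min\{L/\varepsilon,n\}$. Algorithm 1 can be implemented by a randomized Boolean circuit of size $\tilde O(n^2R^{1/k})$ and depth $\tilde O(R)$. On every input, with probability at least $1-1/n$, it outputs $\hat P\in\mathcal U_{r,c}$ with*

$$\langle\hat P,C\rangle\le\mathrm{OPT}+\varepsilon.$$

**Corollary 1.** *For every fixed $k$, randomized circuits of size $\tilde O(n^{2+1/k})$ find a minimum-cost assignment for integer costs of magnitude $n^{O(1)}$, with probability at least $1-2/n$. The same holds for maximum bipartite matching.*

**Remark 1.** The size is within a factor $\tilde O(R^{1/k})$ of the input length at every accuracy. The improvement concerns circuits; we do not improve the $\tilde O(n^2)$ time bound for random-access machines. Unlike Sinkhorn iteration, our construction is randomized. Its logarithmic factors are large, and we make no claim of practical speed.

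## 3. Minimizing the potential

### 3.1 Potentials

The recursion works with a class of convex functions that contains $F_T$ and is closed under translation. A *potential* has one variable for each row and column, and possibly further variables called *hubs*. It is an affine function plus a sum of terms of three kinds:

- *entry terms* $f(s_e+z_i-z_j)$, at most one for each row-column pair $e=(i,j)$;
- *star terms* $\kappa f(s+2(z_u-z_v))$, with $\kappa\ge1/4$;
- *walls* $\lambda\cosh((z_v-o)/\rho)$, with $\lambda>0$ and width $\rho>0$.

Call a potential *tame* if the following are at most $N^{O(1)}$ in absolute value: the numbers of variables and terms, the linear coefficients, all parameters of the terms, each $1/\lambda$ and $1/\rho$, and the value of each term at $0$. The gradient and Hessian at $0$ are then bounded by $N^{O(1)}$, and $s_e\ge-O(\gamma\log N)$ for every entry term.

We use the following observation repeatedly.

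$$\text{If $F$ is tame, }\|z\|_\infty\le N^{O(1)}\text{ and }F(z)\le F(0)+N^{O(1)},\text{ then $F(z+\cdot)$ is tame.}\tag{1}$$

Indeed, every summand is at least $-N^{O(1)}$ at $z$, so the bound on their sum bounds each of them from above.

Let $\sigma(s)=\max\{s,\gamma\}$. Differentiation gives

$$f''=p/\sigma,\qquad p\sigma\ge1,\qquad(\log p)'=-1/\sigma,\qquad -2/\sigma\le(\log f'')'\le-1/\sigma,\tag{2}$$

where the last statement holds for $s\ne\gamma$.

Write each term as $g(t)$, where $t=t_g(z)$ is $z_i-z_j$, $2(z_u-z_v)$ or $z_v$, respectively. Its *scale* $\sigma_g$ is $\sigma(s)$ for an entry or star term with parameter $s$, and $\rho$ for a wall. By (2), $g''(0)\sigma_g^2\ge1$ for entry terms and $g''(0)\sigma_g^2\ge1/4$ for star terms. Define

$$\mathcal D_g(t)=g(0)-g(t)+tg'(t)=\int_0^tu\,g''(u)\,du\ge0.$$

The gradient of a potential $F$ vanishes at a minimizer $z^*$, and therefore

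$$\operatorname{gap}(F)=\sum_g\mathcal D_g(t_g(z^*)).\tag{3}$$

The next lemma is proved in the Appendix.

**Lemma 1.** *Every term $g$ satisfies the following.*

*(a) $\frac14g''(0)\le g''(t)\le4g''(0)$ whenever $|t|\le\sigma_g/2$.*

*(b) $\mathcal D_g(t)\ge\frac1{32}g''(0)\min\{t^2,\sigma_g^2\}$.*

*(c) If $g$ is an entry term and $t\le-2\sigma_g$, then $\mathcal D_g(t)\ge e^{|t|/\sigma_g}$.*

### 3.2 Prior work

We need two algorithmic tools. The first is a standard simulation. A parallel algorithm with work $w$ and depth $\tilde O(1)$, on words of $\tilde O(1)$ bits, gives a circuit of size $\tilde O(w)$ and depth $\tilde O(1)$. One keeps the $O(w)$ occupied memory cells in a list and serves each round of reads and writes with sorting networks [Bat68]. We apply this only to subroutines of depth $\tilde O(1)$.

The second is expander decomposition. The volume $\operatorname{vol}(S)$ of a vertex set is the sum of its degrees. A graph is a *$\phi$-expander* if at least $\phi\operatorname{vol}(S)$ edges leave every set $S$ having at most half the total volume.

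**Proposition 1** ([CMPS25, Theorem 1.1]). *Given an $m$-edge graph and $\phi\in(0,1)$, a randomized parallel algorithm with work $\tilde O(m/\phi^2)$ and depth $\tilde O(1/\phi^4)$ finds, with high probability, a partition of the vertices into sets inducing $\phi$-expanders, with $\tilde O(\phi m)$ edges between the sets.*

Choose $\phi=1/\tilde O(1)$ so that at most half the edges cross, and repeat on the crossing edges. This partitions the edge set into $\phi$-expanders, called *pieces*, with every vertex in $O(\log N)$ pieces. By padding the graph, we may assume that "with high probability" means failure probability at most $(n\log N)^{-a}$, for any constant $a$ we choose.

We also use Cheeger's inequality in the following standard form. If $y$ is a function on a $\phi$-expander and $0$ is a degree-weighted median of $y$, then

$$\sum_v\deg(v)\,y_v^2\le\frac2{\phi^2}\sum_{\{u,v\}\text{ edge}}(y_u-y_v)^2.\tag{4}$$

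### 3.3 Compression

**Lemma 2.** *Let $F$ be a tame potential with $m\ge n$ terms and variables, and with a minimizer $z^*$. Suppose that $\operatorname{gap}(F)\le E$, where $E>0$ and $E,\|z^*\|_\infty\le N^{O(1)}$. A circuit* Compress$(F,E)$ *of size $\tilde O(m)$ and depth $\tilde O(1)$ produces, with high probability, a tame potential $\Phi(z,h)$ with new hubs $h$ and the following properties.*

*(i) $\Phi$ has $\tilde O(n(1+\sqrt E))$ entry terms, $\tilde O(n)$ new hubs and star terms, and the same walls as $F$.*

*(ii) $\Phi(0,0)=F(0)$, and $\Phi(z,h)\ge F(z)$ for all $z,h$.*

*(iii) There is a point $y$ with $\|y\|_\infty\le\|z^*\|_\infty$ and $\Phi(y)\le F(0)-\operatorname{gap}(F)/(2\alpha)$, where $\alpha=\tilde O(1)$ is known in advance.*

*Proof.* **Construction.** Regard entry terms as edges and group them by $s_e$. Use the intervals $[2^l\gamma,2^{l+1}\gamma)$ above $\gamma$, and intervals of length $\gamma/2$ below $\gamma$. By tameness there are $O(\log N)$ groups. Split each group into pieces.

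Fix a piece $\mathcal H$. Let $s_0$ be its smallest $s_e$, and write $p_0,\sigma_0,p_e,\sigma_e$ for the values of $p$ and $\sigma$ at $s_0$ and $s_e$. Then

$$p_0/2\le p_e\le p_0,\qquad\sigma_0\le\sigma_e\le2\sigma_0\qquad(e\in\mathcal H).$$

Put $d=\lceil12\sqrt{E/\phi}\,\rceil$. A vertex is *heavy* if its degree in $\mathcal H$ is at least $d$. It is a *core* vertex if it has at least $d$ heavy neighbors in $\mathcal H$. Let $\mathcal H^\circ$ be the set of edges of $\mathcal H$ joining two core vertices.

Introduce a hub $h$ for the piece. Set $a_v=z_v-h$ for rows and $a_v=h-z_v$ for columns, so that $z_i-z_j=a_i+a_j$. For each vertex $v$ incident to $\mathcal H^\circ$, let $p_v=\sum_{e\in\mathcal H^\circ,\,e\ni v}p_e$. Replace the terms of $\mathcal H^\circ$ by

$$\sum_v\frac{p_v}{2p_0}\,f(s_0+2a_v).$$

These are star terms, since $p_v\ge p_0/2$. Do this in every piece, and adjust the additive constant so that $\Phi(0,0)=F(0)$. The result is tame. The size and depth bounds follow from Section 3.2.

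**Proof of (i).** An edge of $\mathcal H\setminus\mathcal H^\circ$ either has an endpoint that is not heavy, or joins a non-core vertex to a heavy one. There are at most $2d|V(\mathcal H)|$ such edges. Every vertex lies in $\tilde O(1)$ pieces, which gives (i).

**Proof of (ii).** Define

$$\psi_s(t)=\frac{f(s)-f(s+t)}{p(s)}=\int_0^t\exp\Big(-\int_0^u\frac{dv}{\sigma(s+v)}\Big)\,du.$$

This function of $t$ is increasing and concave, with $\psi_s(t)\le t$. Since $\sigma$ is nondecreasing, $\psi_s(t)$ is nondecreasing in $s$ for either sign of $t$. Hence

$$\psi_{s_e}(a_i+a_j)\ge\psi_{s_0}(a_i+a_j)\ge\tfrac12\psi_{s_0}(2a_i)+\tfrac12\psi_{s_0}(2a_j).$$

Relative to the origin, the removed terms change by $-\sum_ep_e\psi_{s_e}(a_i+a_j)$, while the star changes by $-\frac12\sum_vp_v\psi_{s_0}(2a_v)$. Multiplying the display by $p_e$ and summing proves (ii).

**Proof of (iii).** In each piece, let $h^*$ be a degree-weighted median of $z^*$. From now on, evaluate $a_v$ and $t_e=a_i+a_j$ at $(z^*,h^*)$. We claim that for a sufficiently large $B=O(\phi^{-1}\log N)$,

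$$\psi_{s_e}(t_e)\le B\sigma_0\quad(e\in\mathcal H),\qquad a_v\ge-B\sigma_0\quad(v\text{ core}).\tag{5}$$

For $t\ge0$, the inequality $\sigma(s+v)\le\sigma(s)+v$ gives $\psi_s(t)\le\sigma(s)\log(1+t/\sigma(s))$. Together with $\|z^*\|_\infty\le N^{O(1)}$, this proves the first bound.

For the second, (3) and Lemma 1(b) show that at most $32E$ edges have $|t_e|>2\sigma_0$. For $l\ge0$, the set $S_l=\{v\in V(\mathcal H):z_v^*>h^*+2l\sigma_0\}$ has at most half the volume. For $l\ge1$, all but $32E$ of the edges leaving $S_l$ end in $S_{l-1}$. Thus

$$\operatorname{vol}(S_{l-1})\ge(1+\phi)\operatorname{vol}(S_l)-32E.$$

If $\operatorname{vol}(S_l)>64E/\phi$, the volume grows by a factor at least $1+\phi/2$ at every step from $l$ down to $0$. This is impossible for a suitable $l=O(\phi^{-1}\log n)$. The same argument applies below the median. So the vertices with $|a_v|>2l\sigma_0$ have total volume at most $128E/\phi<d^2$, and fewer than $d$ of them are heavy.

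Every core vertex $v$ therefore has a neighbor $u$ with $|a_u|\le2l\sigma_0$. On the edge $e$ between them, (3) and Lemma 1(c) give $t_e\ge-2\sigma_0\max\{2,\log E\}$. Since $a_v=t_e-a_u$, claim (5) follows.

Let $\bar a_v$ be $a_v$ clipped to $[-2B\sigma_0,2B\sigma_0]$. For $e=(i,j)\in\mathcal H^\circ$,

$$\psi_{s_e}(t_e)\le\bar a_i+\bar a_j.\tag{6}$$

If neither endpoint is clipped, this is $\psi_s(t)\le t$. Otherwise, (5) shows that the right side is at least $B\sigma_0$ and the left side is at most $B\sigma_0$.

Set $\alpha=2^{15}B^2/\phi^2$. Lemma 1(a) implies $\psi_{s_0}(t)\ge t-2t^2/\sigma_0$ for $|t|\le\sigma_0/2$. At a core vertex we have $a_v\ge\bar a_v$ and $|2\bar a_v/\alpha|\le\sigma_0/2$, so

$$\frac\alpha2\,\psi_{s_0}(2a_v/\alpha)\ge\bar a_v-\frac{4\bar a_v^2}{\alpha\sigma_0}.\tag{7}$$

Take $y=(z^*,h^*)/\alpha$, with one hub coordinate for each piece. By (6) and (7), $\alpha$ times the change of the star at $y$ exceeds the change of the removed terms at $z^*$ by at most

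$$\mathrm{loss}_{\mathcal H}=\frac{4p_0}{\alpha\sigma_0}\sum_v\deg_{\mathcal H}(v)\,\bar a_v^2.$$

Apply (4) to the clipped values of $z_v^*-h^*$. Across an edge $e$ they differ by at most $4B\min\{|t_e|,\sigma_e\}$. Lemma 1(b) also gives

$$\mathcal D_e(t_e)\ge\frac{p_0}{128\sigma_0}\min\{t_e^2,\sigma_e^2\}.$$

Consequently,

$$\mathrm{loss}_{\mathcal H}\le\frac{2^{14}B^2}{\alpha\phi^2}\sum_{e\in\mathcal H}\mathcal D_e(t_e)=\frac12\sum_{e\in\mathcal H}\mathcal D_e(t_e).$$

Every unchanged term satisfies $\alpha(g(t/\alpha)-g(0))\le g(t)-g(0)$ by convexity, and so does the affine part. The pieces are edge-disjoint, so summing and using (3) gives

$$\alpha\big(\Phi(y)-F(0)\big)\le-\operatorname{gap}(F)+\tfrac12\operatorname{gap}(F).\qquad\square$$

### 3.4 Lowering a wall

To minimize a compressed potential, we hold its variables near the origin with a high wall, and then lower the wall gradually. A relative change of $\tau$ moves the minimizer by order $\tau$, but creates a gap of order only $\tau^2$.

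**Lemma 3.** *Let $\Phi$ be a potential with $\operatorname{gap}(\Phi)\le E$. For $\lambda>0$, let $z_\lambda$ minimize $\Phi_\lambda=\Phi+\lambda W_\rho$. Let $0<\tau\le1/2$ and $\lambda'=e^{-\tau}\lambda$. If $\Phi_\lambda(w)\le\min\Phi_\lambda+\xi$ with $\xi\le\lambda\tau^2/2$, then*

$$\|w-z_{\lambda'}\|_\infty\le2\tau\rho,\qquad\Phi_{\lambda'}(w)-\min\Phi_{\lambda'}\le2\xi+8\tau^2E.$$

*Proof.* We first show $\|z_{\lambda'}-z_\lambda\|_\infty\le\tau\rho$ by a maximum principle. Suppose that the largest coordinate of $z_{\lambda'}-z_\lambda$ exceeds $\tau\rho$, and that it occurs at $v$. Every term involving $z_v$ is a convex function of $z_v$ or of some $z_v-z_u$. Hence $\partial_v\Phi(z_{\lambda'})\ge\partial_v\Phi(z_\lambda)$.

Moreover, $\sinh(x+\tau)>e^{\pm\tau}\sinh x$ for all real $x$ and both signs. So $\lambda'\partial_vW_\rho(z_{\lambda'})>\lambda\partial_vW_\rho(z_\lambda)$, which contradicts stationarity at the two points. Exchanging their roles gives the bound in the other direction.

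The function $\Phi_\lambda$ is $\lambda/\rho^2$-strongly convex, so $\|w-z_\lambda\|_2\le\tau\rho$. This proves the first assertion.

For the second, let $x$ satisfy $\|x-z_\lambda\|_\infty\le\tau\rho$. Put $y=z_\lambda/\rho$, $u=(x-z_\lambda)/\rho$ and $\Psi(x)=\Phi_\lambda(x)-\Phi_\lambda(z_\lambda)$. Define

$$J=W_\rho(x)-W_\rho(z_\lambda)-\sum_vu_v\sinh y_v.$$

Convexity of $\Phi$ and stationarity at $z_\lambda$ give $\lambda J\le\Psi(x)$. Since $\|u\|_\infty\le1/2$, we also have $J\ge\frac14\sum_vu_v^2\cosh y_v$. Next, $\Phi_\lambda(z_\lambda)\le\Phi(0)$ implies

$$\sum_v\frac{\sinh^2y_v}{\cosh y_v}\le2W_\rho(z_\lambda)\le\frac{2E}\lambda.$$

By Cauchy–Schwarz,

$$(\lambda-\lambda')\,|W_\rho(x)-W_\rho(z_\lambda)|\le\tau\sqrt{8E\Psi(x)}+\tau\Psi(x)\le\Psi(x)+4\tau^2E.$$

Therefore

$$-4\tau^2E\le\Phi_{\lambda'}(x)-\Phi_{\lambda'}(z_\lambda)\le2\Psi(x)+4\tau^2E.$$

Use the upper bound at $x=w$ and the lower bound at $x=z_{\lambda'}$. $\square$

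### 3.5 The recursion

The base case minimizes a quadratic approximately over a box. Such an oracle appears in [CMTV17]. The Appendix proves the version needed for circuits.

**Lemma 4.** *Let $H$ be SDDM with $m$ nonzero entries, and let $Q(y)=\langle b,y\rangle+y^\top Hy$. Suppose that $m,\|H\|,\|H^{-1}\|,\|b\|,\rho$ and $1/\zeta$ are at most $N^{O(1)}$, and that $m\ge n$. A circuit* Box$(b,H,\rho)$ *of size $\tilde O(m)$ and depth $\tilde O(1)$ returns, with high probability, a vector $y$ with $\|y\|_\infty\le\rho$ and*

$$Q(y)\le\frac1{\alpha'}\min_{\|z\|_\infty\le\rho}Q(z)+\zeta,\qquad\text{where }\alpha'=O(\log^2N).$$

Given $E_0,\delta_0$ and an integer $\Lambda\ge2$, put

$$E_j=E_0\Lambda^{-2j},\qquad\delta_j=\delta_0\Lambda^{-j}\qquad(0\le j\le k).$$

The other parameters of Algorithm 2 depend on the level $j$, but not on the input. They are specified in the proof below.

> **Algorithm 2:** $\mathrm{Solve}_j(F)$
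>
> 1. Set $\bar F\leftarrow F+\mu W_{\delta_j}$ and $z\leftarrow0$.
> 2. Repeat $\lceil A\log(4E_j/\xi_j)\rceil$ times:
>    - Set $G\leftarrow\bar F(z+\cdot)$.
>    - If $j=k$, set $w\leftarrow\mathrm{Box}(\nabla G(0),\nabla^2G(0),\rho)/(8\beta)$.
>    - If $j<k$, set $\Phi\leftarrow\mathrm{Compress}(G,E_j)$ and $w\leftarrow0$. For $t=1,\dots,q$, set $w\leftarrow w+\mathrm{Solve}_{j+1}\big((\Phi+\lambda_tW_\rho)(w+\cdot)\big)$. Then discard the coordinates of $w$ belonging to the new hubs.
>    - Set $z\leftarrow z+w$.
> 3. Return $z$.

**Theorem 2.** *Suppose that $E_0,\delta_0,\xi_0,\Lambda$ and their reciprocals are at most $N^{O(1)}$, that $\xi_0\le\min\{1,E_0\}$, and that*

$$\delta_k\le\gamma\quad\text{or}\quad E_k<1/128.\tag{8}$$

*Let $F$ be a tame potential with $\operatorname{gap}(F)\le E_0$. Suppose it has $\tilde O(n)$ variables, star terms and walls, and that every wall has width at least $\delta_k$. With high probability, $\mathrm{Solve}_0(F)$ returns $z$ with*

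$$F(z)\le\min_{\|y\|_\infty\le\delta_0}F(y)+\xi_0.$$

*It is implemented by a circuit of size $\tilde O(n^2+n\Lambda\sqrt{E_0}+n\Lambda^k)$ and depth $\tilde O(\Lambda^k)$.*

*Proof.* We prove the guarantee at level $j$, with parameters $(E,\delta,\xi)=(E_j,\delta_j,\xi_j)$, by downward induction on $j$. Assume for now that all randomized subroutines succeed. Let $\nu=\tilde O(n)$ bound the number of variables at this level, including new hubs. Set

$$\mu=\frac{\xi}{2\nu},\qquad\beta=\lceil2\log(2+4E/\mu)\rceil,\qquad\rho=\beta\delta.$$

Note that $2\le\beta=O(\log N)$.

**The outer loop.** On the cube of radius $\delta$ we have $\bar F\le F+\xi/2$, and everywhere $\bar F\ge F$. So it suffices to minimize $\bar F$ to within $\xi/2$.

Initially $\operatorname{gap}(\bar F)\le E$. Any $z$ with $\bar F(z)\le\min\bar F+E$ satisfies $\mu W_\delta(z)\le2E$, and hence $\|z\|_\infty\le\rho/2$. Thus, as long as $\operatorname{gap}(G)\le E$, the potential $G$ is tame by (1), and its minimizer $z^*$ satisfies $\|z^*\|_\infty\le\rho$.

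We show that each iteration then achieves

$$G(w)\le G(0)-\frac{\operatorname{gap}(G)}A+\frac\xi{4A}\tag{9}$$

for some $A=\tilde O(1)$. This keeps the gap at most $E$, and reduces it to $\xi/2$ within the prescribed number of iterations.

**Levels $j<k$.** Take $A=2\alpha$, with $\alpha$ from Lemma 2, and set

$$\tau=\frac1{2\beta\Lambda},\qquad\lambda_t=\frac{\xi}{8A\nu}\,e^{(q-t)\tau},\qquad\xi_{j+1}=\min\Big\{\frac\xi{8A},\frac{E_{j+1}}4,\frac{\lambda_q\tau^2}2\Big\}.$$

The values $\lambda_q$ and $\xi_{j+1}$ do not depend on $q$. By tameness, we can choose $q=O(\tau^{-1}\log N)=\tilde O(\Lambda)$ in advance so that $\lambda_0\ge\rho^2\|\nabla\Phi(0)\|_2^2/(2\xi_{j+1})$. Strong convexity then shows that $w=0$ minimizes $\Phi_{\lambda_0}$ to within $\xi_{j+1}$.

Lemma 2(ii) gives $\operatorname{gap}(\Phi)\le E$. Suppose $w$ minimizes $\Phi_{\lambda_{t-1}}$ to within $\xi_{j+1}$. By Lemma 3, the potential $\Phi_{\lambda_t}(w+\cdot)$ has its minimizer within $2\tau\rho=\delta_{j+1}$ of the origin, and has gap at most

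$$2\xi_{j+1}+8\tau^2E\le E_{j+1}.$$

It is tame by (1), since $\lambda_tW_\rho(w)\le E+E_{j+1}$ bounds $\|w\|_\infty$. Its walls have width at least $\delta_k$. By induction, the updated $w$ minimizes $\Phi_{\lambda_t}$ to within $\xi_{j+1}$.

After the last call, compare $w$ with the point $y$ of Lemma 2(iii). As $\|y\|_\infty\le\rho$,

$$\Phi(w)\le\Phi(y)+\lambda_q\nu+\xi_{j+1}\le G(0)-\frac{\operatorname{gap}(G)}A+\frac\xi{4A}.$$

Lemma 2(ii) now gives (9).

**Level $k$.** Let $b=\nabla G(0)$, $H=\nabla^2G(0)$ and $\Delta=\operatorname{gap}(G)$. The matrix $H$ is SDDM and $H\succeq(\mu/\delta^2)I$, so Lemma 4 applies. Write $\|y\|_H^2=y^\top Hy$.

Every term satisfies $|t_g(z^*)|\le4\beta\sigma_g$. For walls, and for all terms when $\delta\le\gamma$, this follows from $\|z^*\|_\infty\le\beta\delta$. In the other case of (8), equation (3) and Lemma 1(b) give $|t_g(z^*)|<\sigma_g$ for entry and star terms.

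Using (3) and Lemma 1(b) again, we obtain $\|z^*\|_H^2\le512\beta^2\Delta$. Convexity gives $\langle b,z^*\rangle\le-\Delta$. Evaluating $Q$ at $z^*/(1024\beta^2)$ shows that the output $y$ of Box satisfies

$$Q(y)\le-\frac{\Delta}{2^{11}\beta^2\alpha'}+\zeta.$$

Take $A=2^{14}\beta^3\alpha'$ and $\zeta=\xi/(8A)$.

Call $x$ *short* if $|t_g(x)|\le\sigma_g/2$ for every term $g$. For such $x$, Lemma 1(a) gives

$$G(x)-G(0)\le\langle b,x\rangle+2\|x\|_H^2.\tag{10}$$

We claim that $w=y/(8\beta)$ is short. Since $\|w\|_\infty\le\delta/8$, the condition holds for walls, and it holds for all terms when $\delta\le\gamma$.

Otherwise $\Delta<1/128$. Entry and star terms satisfy $|t_g(x)|\le2\sigma_g\|x\|_H$, so it suffices to show $\|w\|_H\le1/4$. If this fails, then $\|y\|_H>2\beta\ge4$, and $x=y/(4\|y\|_H)$ is short. Using $Q(y)\le\zeta\le1$ in (10) gives

$$G(x)-G(0)\le\frac{1-\|y\|_H^2}{4\|y\|_H}+\frac18<-\frac12.$$

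This contradicts $\Delta<1/128$ and proves the claim.

Now (10) yields $G(w)-G(0)\le Q(y)/(8\beta)$. This is (9) with at least $\xi/(8A)$ to spare.

**Precision.** The parameters were chosen one level at a time. The exponents in the tameness bound and in $1/\xi_{j+1}$ depend only on those of level $j$. As $k$ is fixed, all these exponents are constants.

At level $k$, round $w$ to a fixed grid with $O(\log N)$ bits, at a cost of at most $\xi/(8A)$ in (9). Then all iterates, and all parameters $s$ and $o$, are exact fixed-point numbers. In particular, the grouping in Compress is exact.

The remaining parameters, such as $\kappa$ and $\lambda$, keep their exact real values in the analysis, while the circuit stores approximations. They affect the iterates only through $b$ and $H$ at level $k$. By tameness, $O(\log N)$ bits determine $b$, and the edge weights and row sums of $H$, to any required inverse-polynomial accuracy. The resulting error in $Q$ on the box is absorbed in $\zeta$.

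**Size and depth.** All loop lengths are fixed in advance, and there are $\tilde O(\Lambda^j)$ calls at level $j$. By Lemma 2(i), the input of such a call fits in an array of predetermined length

$$m_0=\tilde O(n^2),\qquad m_j=\tilde O\big(n+n\sqrt{E_0}\,\Lambda^{1-j}\big)\quad(j\ge1).$$

Apart from its recursive calls, a call performs $\tilde O(1)$ translations and invocations of Compress or Box. These have total size $\tilde O(m_j)$ and depth $\tilde O(1)$. We charge the preparation of each recursive call to that call. The total size is therefore

$$\sum_{j=0}^k\tilde O(\Lambda^jm_j)=\tilde O(n^2+n\Lambda\sqrt{E_0}+n\Lambda^k),$$

and the depth is $\tilde O(\Lambda^k)$.

Each subroutine uses fresh random bits and is cut off at its allotted size. The failure probability is at most $\tilde O(\Lambda^k)$ times that of one subroutine. This is the sense of "with high probability" in the statement; in our application $\Lambda^k=\tilde O(n)$. $\square$

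## 4. Proof of Theorem 1

Write $\ell=\log(n/\gamma)=O(\log N)$ and $\tilde F_T=F_T+T\cdot\mathrm{OPT}$. We first bound the gaps that arise in Algorithm 1.

**Lemma 5.** *There is $K=O(n^2\ell)$, with $K\ge4n^2$, such that for all $0\le T\le n^2/\gamma$,*

$$\tilde F_T(z)\ge\tfrac12W_1(z)-K\quad\text{for all }z,\qquad\min\tilde F_T\le K.$$

*Proof.* An optimal plan $P^*$ satisfies

$$\mathrm{OPT}-\operatorname{val}(z)=\langle P^*,s(z)\rangle.\tag{11}$$

Thus $\tilde F_T(z)=\sum_{ij}\big(a_{ij}s_{ij}+f(s_{ij})\big)+W_1(z)$, where $a_{ij}=TP^*_{ij}$.

For $0\le a\le n^2/\gamma$, the function $as+f(s)$ is decreasing on $s\le-2\gamma\log n$. It follows that

$$as+f(s)\ge-2a\gamma\log n-\log(1+|s|/\gamma)\qquad\text{for all }s.$$

Put $Z=\|z\|_\infty$. Summing and using $|s_{ij}|\le1+2Z$ gives

$$\tilde F_T(z)\ge W_1(z)-2n^2\log n-n^2\big(\log(2/\gamma)+Z\big).$$

Since $n^2Z\le\frac12(\cosh Z-1)+O(n^2\log n)$, the first bound follows.

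For the second, take an optimal dual solution $z^\circ$, so that $s(z^\circ)\ge0$ and $\operatorname{val}(z^\circ)=\mathrm{OPT}$. Replace each row coordinate by $\max_j(z_j^\circ-C_{ij})$, and then each column coordinate by $\min_i(C_{ij}+z_i^\circ)$. This preserves feasibility and optimality. After a common shift, all coordinates lie in $[0,1]$, and $\tilde F_T(z^\circ)\le en^2+2n$. $\square$

*Proof of Theorem 1.* Set

$$E_0=6K,\qquad\delta_0=2\log(8K+6),\qquad\Lambda=\Big\lceil\min\{\delta_0/\gamma,\ 12\sqrt{E_0}\}^{1/k}\Big\rceil.$$

Let $\xi_0$ be a sufficiently large constant power of $\gamma/n$. Then (8) holds. Also $\delta_k\le1$, so the wall $W_1$ is wide enough for Theorem 2.

**Error analysis.** By Lemma 5, any point with $\tilde F_T(z)\le K+1$ satisfies

$$W_1(z)\le4K+2,\qquad\|z\|_\infty\le\delta_0/2.\tag{12}$$

In particular, this applies to the minimizer of every $F_T$.

We claim that each call in Algorithm 1 ends with $F_T(z)\le\min F_T+\xi_0$, and hence with $\tilde F_T(z)\le K+1$. Before the first call, $\tilde F_{n^2}(0)\le(1+e)n^2\le K$. Before each later call,

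$$\tilde F_{2T}(z)=2\tilde F_T(z)-\tilde F_0(z)\le3K+2.$$

So the gap at the start of a call is at most $4K+2\le E_0$. By (12) the minimizer is within $\delta_0$ of the current point, and by (1) the translated potential is tame. Theorem 2 proves the claim.

Now let $T=n^2/\gamma$ and let $z$ be the final point. All terms of $F_T$ at $z$ are bounded by $(n/\gamma)^{O(1)}$, with an exponent independent of $\xi_0$. This has two consequences.

First, $s_{ij}(z)\ge-O(\gamma\ell)$, so (11) gives $\operatorname{val}(z)\le\mathrm{OPT}+O(\gamma\ell)$.

Second, by Lemma 1(a), the Hessian of $F_T$ is bounded by $(n/\gamma)^{O(1)}$ on the cube of radius $\gamma/4$ around $z$. If $\|\nabla F_T(z)\|_1>1$, a small step against the signs of the gradient would decrease $F_T$ by more than $\xi_0$. Hence $\|\nabla F_T(z)\|_1\le1$.

The coordinates of this gradient are $T(r_i-r_i(X))+\sinh z_i$ and $T(c_j(X)-c_j)+\sinh z_j$. By (12),

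$$\mathrm{err}:=\|r(X)-r\|_1+\|c(X)-c\|_1\le\frac{1+W_1(z)+2n}T=O(\gamma\ell).$$

Since $s\,p(s)\le1$ for every $s$, we have $\langle X,s(z)\rangle\le\gamma$. Therefore

$$\langle X,C\rangle\le\gamma+\operatorname{val}(z)+\mathrm{err}\cdot\|z\|_\infty\le\mathrm{OPT}+O(\gamma\ell^2).$$

The procedure Round scales down each row whose sum exceeds its target, and then does the same for the columns. We round all entries down to a fixed grid of mesh at most $\gamma/n^2$. The resulting matrix $Y$ satisfies $0\le Y\le X$, $r(Y)\le r$ and $c(Y)\le c$. Its missing mass $\theta=1-\sum_{ij}Y_{ij}$ is at most $\mathrm{err}+O(\gamma)$. The output is

$$\hat P=Y+\frac{(r-r(Y))(c-c(Y))^\top}{\theta},$$

or $\hat P=Y$ if $\theta=0$. This rational matrix lies exactly in $\mathcal U_{r,c}$, and

$$\langle\hat P,C\rangle\le\langle X,C\rangle+\theta\le\mathrm{OPT}+O(\gamma\ell^2).$$

The choice of $\gamma$ makes the last term at most $\varepsilon$.

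**Size analysis.** We have $E_0=\tilde O(n^2)$ and $\Lambda^k=\tilde O(R)$, with $R\le n$. By Theorem 2, each of the $O(\log N)$ calls has size $\tilde O(n^2R^{1/k})$ and depth $\tilde O(R)$. Forming and rounding $X$ takes size $\tilde O(n^2)$ and depth $\tilde O(1)$. There are $\tilde O(n)$ randomized subroutine calls in all, so their total failure probability can be made at most $1/n$. $\square$

## Appendix A. Omitted proofs

### A.1 Proof of Lemma 1

For entry and star terms, $\sigma(s+u)\ge\sigma(s)-|u|$. For $|t|\le\sigma_g/2$, equation (2) therefore gives

$$\Big|\log\frac{g''(t)}{g''(0)}\Big|\le\int_0^{\sigma_g/2}\frac{2\,du}{\sigma_g-u}=\log4.$$

For walls, the left side is at most $1/2$. This proves (a).

Restricting the integral that defines $\mathcal D_g$ to $|u|\le\sigma_g/2$ gives $\mathcal D_g(t)\ge\frac18g''(0)\min\{t^2,\sigma_g^2/4\}$. This implies (b).

For (c), equation (2) gives $g''(-u)\ge g''(0)e^{u/\sigma_g}$ for $u\ge0$. With $x=|t|/\sigma_g\ge2$,

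$$\mathcal D_g(t)\ge g''(0)\sigma_g^2\int_0^xue^u\,du\ge(x-1)e^x\ge e^x.\qquad\square$$

### A.2 Proof of Lemma 4

**The chain.** We use a variant of the chain of [PS14]. Let $J=O(\log N)$ be sufficiently large, and put $\eta=1/(20J)$ and $M_0=H$. Given $M_l$, let $D_l$ be twice its diagonal, and define

$$P_l=I-D_l^{-1}M_l,\qquad M_l'=M_l-\tfrac12M_lD_l^{-1}M_l.$$

We construct below a sparse SDDM matrix $M_{l+1}$ with $e^{-\eta}M_l'\preceq M_{l+1}\preceq e^\eta M_l'$.

Diagonal dominance implies $M_l\preceq D_l$. It also implies that $P_l$ and $I-P_l$ do not increase the $\ell_\infty$ norm. Diagonalizing $D_l^{-1/2}M_lD_l^{-1/2}$ gives

$$P_l^\top M_lP_l\preceq M_l',\qquad\tfrac12M_l\preceq M_l'\preceq M_l,\qquad(I-P_l)^\top D_l(I-P_l)\preceq M_l.$$

Moreover $(M_l')_{vv}\le\frac34(M_l)_{vv}$, so $D_{l+1}\preceq\frac45D_l$. Writing $\Pi_l=P_0\cdots P_{l-1}$, with $\Pi_0=I$, we obtain

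$$\Pi_l^\top H\Pi_l\preceq2D_l,\qquad M_l\preceq2H\qquad(l\le J).\tag{13}$$

The geometric decay of $D_l$ and the bound on $\|H^{-1}\|$ let us choose $J$ so that $|\langle b,\Pi_Jz\rangle|\le\zeta$ whenever $\|z\|_\infty\le\rho$.

**The output.** For $l<J$, let $u_l$ minimize

$$Q_l(u)=\langle\Pi_l^\top b,u\rangle+2u^\top D_lu$$

over $\|u\|_\infty\le\rho$. This takes one division and one clipping per coordinate. Return $y=\frac1J\sum_{l<J}\Pi_lu_l$. Then $\|y\|_\infty\le\rho$, and by convexity and (13), $Q(y)\le\frac1J\sum_{l<J}Q_l(u_l)$.

Fix $z$ in the box and put $v_l=(I-P_l)z$. These vectors lie in the box and satisfy

$$v_l^\top D_lv_l\le2z^\top Hz,\qquad\sum_{l<J}\Pi_lv_l=z-\Pi_Jz.$$

Hence

$$Q(y)\le\frac1J\sum_{l<J}Q_l\Big(\frac{v_l}{4J}\Big)\le\frac{Q(z)+\zeta}{4J^2}.$$

This is the required bound, with $\alpha'=4J^2$.

**Sparsification.** We use the sampling theorem of [SS11], in its standard form with upper bounds on leverage scores. The leverage score of an edge is its weight times its effective resistance. Suppose a single draw selects each edge with probability at least its leverage score divided by $U$. Then $O(U\eta^{-2}\log N)$ independent, reweighted draws approximate the Laplacian within $e^{\pm\eta/3}$ with high probability.

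Put $S=D_l-M_l$, which is entrywise nonnegative. Then $M_l'=\frac12(D_l-SD_l^{-1}S)$, and its vector of row sums is $\frac12(I+SD_l^{-1})M_l\mathbf1\ge0$. Its Laplacian part is a sum of cliques. The clique for $v$ is supported on $\{u:S_{uv}>0\}$ and has edge weights $S_{uv}S_{u'v}/(2(D_l)_{vv})$.

Within this clique, the edge $\{u,u'\}$ has leverage score $(S_{uv}+S_{u'v})/\sum_xS_{xv}$. Draw $u$ uniformly from the clique and $u'$ proportionally to $S_{u'v}$, ignoring loops. This meets the sampling condition with $U$ equal to the number of vertices of the clique. So all cliques can be sparsified without being formed, with work near-linear in the number of nonzero entries of $M_l$.

Next, merge parallel edges, and round edge weights and row sums to an inverse-polynomial grid. Since $M_l\succeq3^{-l}H\succeq N^{-O(1)}I$, a fine enough grid costs a factor $e^{\pm\eta/3}$.

Finally, group the edges by weight into $O(\log N)$ dyadic classes and split each class into pieces. By (4), an edge $\{u,v\}$ has leverage score $O(\phi^{-2})(1/\deg u+1/\deg v)$, with degrees taken in its piece. These bounds sum to $\tilde O(\nu)$, where $\nu\le m$ is the dimension. A second round of sampling produces $M_{l+1}$ with $\tilde O(\nu)$ nonzero entries.

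Every stage has work $\tilde O(m)$ and depth $\tilde O(1)$. Sampling probabilities and weights need only inverse-polynomial accuracy. The computation of $y$ consists of clippings, divisions by numbers of size at least $N^{-O(1)}$, and $\tilde O(1)$ applications of the matrices $P_l$ and $P_l^\top$. These matrices are nonexpansive in $\ell_\infty$ and $\ell_1$, respectively. Thus $O(\log N)$ bits, with a final clipping to the box, change $Q(y)$ by at most $\zeta/2$. The simulation of Section 3.2 gives the circuit. $\square$

### A.3 Proof of Corollary 1

Shift the costs to be nonnegative and multiply them by $2n^4$. Add to each entry an independent uniform integer from $\{1,\dots,M\}$, where $M\in[n^3,2n^3)$ is a power of two. Every optimal permutation for the new costs is optimal for the old ones. By the isolation lemma [MVV87], the new optimum is unique with probability at least $1-1/n$.

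Pad the dimension to a power of two $n'<2n$. The added rows and columns have zero cost on the diagonal and a prohibitively large, polynomially bounded cost elsewhere. Apply Theorem 1 with uniform marginals and $\varepsilon=1/(3n')$.

By Birkhoff's theorem, $n'\hat P$ is a convex combination of permutation matrices. Its cost exceeds the optimum by at most $1/3$, whereas every nonoptimal permutation exceeds it by at least $1$. The optimal permutation therefore has weight at least $2/3$, and rounding the entries of $n'\hat P$ to the nearest integer recovers it.

For maximum matching, give edges cost $0$ and non-edges cost $1$, and keep the assigned pairs that are edges. $\square$

## References

[ALOW17] Z. Allen-Zhu, Y. Li, R. Oliveira, A. Wigderson. Much faster algorithms for matrix scaling. FOCS 2017.

[AWR17] J. Altschuler, J. Weed, P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. NIPS 2017.

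[Bat68] K. Batcher. Sorting networks and their applications. AFIPS 1968.

[BBL+25] A. Bernstein, J. Blikstad, J. Li, T. Saranurak, T.-W. Tu. Combinatorial maximum flow via weighted push-relabel on shortcut graphs. FOCS 2025.

[BGJV25] J. van den Brand, H. Gholizadeh, Y. Jiang, T. de Vos. Parallel minimum cost flow in near-linear work and square root depth for dense instances. arXiv:2503.13274.

[BJKS18] J. Blanchet, A. Jambulapati, C. Kent, A. Sidford. Towards optimal running times for optimal transport. arXiv:1810.07717.

[BLN+20] J. van den Brand, Y. T. Lee, D. Nanongkai, R. Peng, T. Saranurak, A. Sidford, Z. Song, D. Wang. Bipartite matching in nearly-linear time on moderately dense graphs. FOCS 2020.

[CKL+22] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS 2022.

[CMPS25] D. Chen, S. Meierhans, M. Probst Gutenberg, T. Saranurak. Parallel and distributed expander decomposition: simple, fast, and near-optimal. SODA 2025; arXiv:2410.13451.

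[CMTV17] M. B. Cohen, A. Mądry, D. Tsipras, A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. FOCS 2017.

[Cut13] M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. NIPS 2013.

[DGK18] P. Dvurechensky, A. Gasnikov, A. Kroshnin. Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. ICML 2018.

[HJS26] B. Haeupler, Y. Jiang, T. Saranurak. Combinatorial minimum cost flow in almost-linear time on dense graphs. arXiv:2610.32556.

[JST19] A. Jambulapati, A. Sidford, K. Tian. A direct $\tilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport. NeurIPS 2019.

[KPSW19] R. Kyng, R. Peng, S. Sachdeva, D. Wang. Flows in almost linear time via adaptive preconditioning. STOC 2019.

[Lov79] L. Lovász. On determinants, matchings, and random algorithms. FCT 1979.

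[LS14] Y. T. Lee, A. Sidford. Path finding methods for linear programming. FOCS 2014.

[MVV87] K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. Combinatorica, 1987.

[Ope26] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

[PS14] R. Peng, D. Spielman. An efficient parallel solver for SDD linear systems. STOC 2014.

[Qua19] K. Quanrud. Approximating optimal transport with linear programs. SOSA 2019.

[SS11] D. Spielman, N. Srivastava. Graph sparsification by effective resistances. SIAM Journal on Computing, 2011.

[Wic26] A. Wice. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496.
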